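# The arithmetic cost of a cycle of iterative proportional fitting on a ring of binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a ring of $n$ binary variables with given two-way marginals, the propagation trees of Badsberg and Malvestuto (Comput. Statist. Data Anal. 37 (2001) 297) perform an iteration cycle of the iterative proportional fitting procedure with order $n^2$ operations. Later techniques take $O(n)$ operations in the natural ordering of the marginals, and $O(n\log n)$ in any ordering. We prove that the logarithm cannot be removed. For generic marginals and all but an exponentially small fraction of the orderings, every arithmetic program that performs one cycle exactly, from an arbitrary distribution of the model given by its factors, needs $\Omega(n\log n)$ multiplications and divisions. The program may subtract, and may depend in any way on the ordering and on the marginals. The bound extends to graphs of bounded degree having a chordless cycle of linear length.

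*Keywords:* Arithmetic complexity; Degree bound; Iterative proportional fitting procedure; Probabilistic database; Propagation tree

## 1. Introduction

The iterative proportional fitting (IPF) procedure (Deming and Stephan, 1940) is the standard way of finding the maximum-entropy extension of a set of marginals (Csiszár, 1975) and of fitting a hierarchical log–linear model (Bishop et al., 1975). An *iteration cycle* rescales the current distribution to each of the $n$ given marginals in turn. Jiroušek and Přeučil (1995) stored that distribution on an acyclic cover of the scheme, and Badsberg and Malvestuto (2001) showed how to update it by Markovian propagation trees and by fast propagation trees. Both kinds of tree rewrite every clique table at every step, so a cycle costs order $n^2$ operations even when the tables have bounded size.

For tables of bounded size, two improvements are known. If the marginals are fitted along a traversal of the junction tree, a cycle costs $O(n)$ (Teh and Welling, 2003). If they are fitted in an arbitrary order, balanced trees of partial results bring the cost to $O(n\log n)$ (Delcher et al., 1996; Acar et al., 2008). The latter case matters because random orders are used for the sake of convergence (She and Tang, 2019; Fan et al., 2022).

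Badsberg and Malvestuto count it a merit of Markovian propagation trees that their cost does not depend on the ordering, and they note that fast propagation trees lose this property. This paper shows that the least possible cost does depend on the ordering, already for a ring of binary variables. For generic marginals and almost every ordering, an exact iteration cycle from an arbitrary distribution of the model requires $\Theta(n\log n)$ arithmetic operations. Thus, for those orderings, propagation trees can be improved by a factor of order $n/\log n$ and by no more. The program is not assumed to pass messages or to perform the steps one after another.

The closest earlier lower bounds concern data structures. Logarithmic bounds per operation are known for partial sums (Pătraşcu and Demaine, 2004) and for matrix products (Alman et al., 2018), but they assume that the operations are revealed one at a time, whereas an iteration cycle is known in advance. For planar range sums known in advance, Chazelle (1997) proved a bound of $\Omega(n\log\log n)$ for programs that only add and subtract. We know of no earlier superlinear bound, for unrestricted arithmetic programs, on the cost of an iteration cycle with tables of bounded size.

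Our proof uses the degree bound of Strassen (1973) to reduce the problem to finding a large minor in an integer matrix, which then plays the part of the determinant in the bound of Morgenstern (1973). The minor is found through operator norms on $L^2$, an idea that goes back to Furstenberg (1963), with the help of an inequality of the type used by Gabber and Galil (1981).

The plan is the following. Section 2 fixes the model of computation and recalls the known upper bounds and the degree bound. Section 3 introduces alternating-sum matrices and proves that most of them have a very large minor. Section 4 finds these matrices inside the IPF procedure and derives the lower bounds. Section 5 discusses what remains open.

## 2. Background

### 2.1. Probabilistic databases on a ring

Let $a_1,\dots,a_n$, $n\ge4$, be variables with values in $\{0,1\}$. The *ring* is the scheme with edges $E_i=\{a_i,a_{i+1}\}$, indices being taken modulo $n$. A *probabilistic database* $\boldsymbol P=\{p_1,\dots,p_n\}$ contains a distribution on each edge. We write $p_i$ as a $2\times2$ matrix with rows indexed by $a_i$ and columns by $a_{i+1}$. The database is *consistent* if its tables are marginals of one distribution. In this case

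$$p_i(u,v)=\tfrac14\left[1+(-1)^u\mu_i+(-1)^v\mu_{i+1}+(-1)^{u+v}\nu_i\right] \tag{1}$$

for some $(\mu,\nu)\in\mathbb R^{2n}$. All sufficiently small $(\mu,\nu)$ give positive consistent databases. A statement holds for *generic* $\boldsymbol P$ if it holds for every positive consistent database outside the zero set of some nonzero polynomial in $(\mu,\nu)$. The exceptions therefore have measure zero.

A *distribution of the model* is one that is proportional to $\prod_i f_i(a_i,a_{i+1})$, where the *factors* $f_i$ are positive $2\times2$ matrices. Its marginal on $E_i$ is proportional to $f_i(u,v)M_i(v,u)$, where $M_i$ is the matrix product

$$M_i=f_{i+1}\cdots f_nf_1\cdots f_{i-1}.$$

Hence the iterative step that fits $p_i$ is the assignment

$$f_i(u,v):=p_i(u,v)/M_i(v,u). \tag{2}$$

Given an ordering $\pi$ of the edges, an iteration cycle executes (2) once for each edge, in the order $\pi$. We denote the resulting factors by $f_i'$.

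The *odds ratio* of a table $f$ is $\omega(f)=f(0,0)f(1,1)/[f(0,1)f(1,0)]$. A distribution does not determine its factors, but it does determine $\omega(f_i)$, which is the conditional odds ratio of $a_i$ and $a_{i+1}$ given the other variables. By (2),

$$\omega(f_i')=\omega(p_i)/\omega(M_i), \tag{3}$$

where $M_i$ is taken at the moment when $E_i$ is fitted.

### 2.2. Straight-line programs

A *straight-line program* computes rational functions of its inputs by a sequence of the operations $+,-,\times,/$, using arbitrary constants. We charge only for multiplications and divisions, and even multiplication by a constant is free. Let $C(\pi,\boldsymbol P)$ be the least cost of a program that takes the $4n$ entries of $f_1,\dots,f_n$ as inputs and computes $\omega(f_1'),\dots,\omega(f_n')$. The program is chosen after $\pi$ and $\boldsymbol P$, so any preprocessing of these is free. Logarithms are to base 2.

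**Remark 1.** A lower bound on $C(\pi,\boldsymbol P)$ applies, up to $O(n)$, to any implementation whose representation of the distribution can be built from the factors, and yields their odds ratios, in $O(n)$ operations. An example is the database of marginals on the triangles $a_1a_ia_{i+1}$, which is what propagation trees maintain for this cover of the ring. It can be built from the prefix and suffix products of the factors, and each $\omega(f_i)$ is a conditional odds ratio in one triangle.

The lower bound also applies to programs that branch on comparisons, and to programs that are correct only on a nonempty open set of positive factors. Indeed, some branch is followed on a set with nonempty interior, and rational functions that agree there are equal.

The next lemma specialises the known techniques mentioned in Section 1.

**Lemma 1.** *For a positive database on the ring, an iteration cycle can be performed with $O(n)$ arithmetic operations in the ordering $E_1,\dots,E_n$, and with $O(n\log n)$ in any ordering.*

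**Proof.** In the first case, compute all suffix products of the old factors and keep a running product of the new ones. Each $M_i$ then takes one more matrix product. In the second case, put the factors at the leaves of a balanced binary tree and store at each node the product of the factors below it. Each $M_i$ is a product of $O(\log n)$ stored matrices, and (2) changes $O(\log n)$ of them. □

Let $F$ be a list of $m$ rational functions of $m$ complex variables. A solution of $F(z)=b$ is *regular* if $F$ is defined there and has a nonsingular Jacobian matrix. We need the following form of the degree bound (Strassen, 1973; Bürgisser et al., 1997, Chapter 8).

**Lemma 2.** *If $F$ is computed by a program of cost $\ell$, then $F(z)=b$ has at most $2^\ell$ regular solutions.*

**Proof.** Take any finite set of regular solutions. Near each of them, $F$ is a homeomorphism onto a neighbourhood of $b$. The inputs at which the program divides by zero lie in a hypersurface. So, after a small change of $b$, we may assume that the program runs at each of these solutions.

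Introduce a new unknown for the result of each charged operation. The program and the condition $F(z)=b$ become $\ell$ equations of degree at most two and $m$ affine equations. Our solutions extend to isolated solutions of this system, and Bézout's inequality allows at most $2^\ell$ of these. □

## 3. Alternating-sum matrices

Let $\sigma$ be a permutation of $\{1,\dots,k\}$. Its *alternating-sum matrix* is the $k\times k$ matrix

$$G_\sigma(t,j)=\begin{cases}(-1)^{|\{i<j\,:\,\sigma(i)\le t\}|}&\text{if }\sigma(j)\le t,\\ 0&\text{otherwise.}\end{cases}$$

Thus $(G_\sigma x)_t$ is the alternating sum, from left to right, of those $x_j$ for which $\sigma(j)\le t$. After a permutation of its columns, $G_\sigma$ is triangular with diagonal entries $\pm1$, so $\det G_\sigma=\pm1$. Let $\Delta(\sigma)$ be the largest absolute value of a minor of $G_\sigma$, the empty minor being 1.

**Example 1.** For $\sigma=(2,3,1)$ one has

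$$G_\sigma=\begin{pmatrix}0&0&1\\1&0&-1\\1&-1&1\end{pmatrix}.$$

Rows 2, 3 and columns 1, 3 give $\Delta(\sigma)=2$.

For a real $k\times k$ matrix $g$ of determinant $\pm1$, let $U_g$ be the operator $\varphi\mapsto\varphi\circ g$ on $L^2(\mathbb R^k)$. It preserves norms, and $U_{gh}=U_hU_g$. We shall show that the average of $U_{G_\sigma}$ over all $\sigma$ has a very small norm, and deduce that $\Delta(\sigma)$ is usually large.

The starting point concerns the two shears $A(\xi,\eta)=(\xi-\eta,\eta)$ and $B(\xi,\eta)=(\xi,\eta-\xi)$. Its proof is the weighting argument for Margulis-type expanders due to Jimbo, Maruoka and Boppana (see Hoory et al., 2006, Section 8).

**Lemma 3.** *The operator $(U_I+U_A+U_B)/3$ on $L^2(\mathbb R^2)$ has norm at most $\rho=\frac13\sqrt{6+2\sqrt2}<1$.*

**Proof.** It suffices to consider $\varphi\ge0$ with $\|\varphi\|=1$. Let $\theta(z,z')$ be $\sqrt2$, $1$ or $1/\sqrt2$ according as the maximum norm of $z'$ is smaller than, equal to or larger than that of $z$. Since $\theta(z,z')\theta(z',z)=1$,

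$$2\varphi(z)\varphi(z')\le\theta(z,z')\varphi(z)^2+\theta(z',z)\varphi(z')^2.$$

Put $z'=Az$ and $z'=Bz$, integrate, and change variables in the last term. This gives

$$2\langle\varphi,U_A\varphi\rangle+2\langle\varphi,U_B\varphi\rangle\le\int\varphi(z)^2\sum_{g\in\{A^{\pm1},B^{\pm1}\}}\theta(z,gz)\,dz.$$

Suppose that $z=(\xi,\eta)$ with $|\xi|>|\eta|>0$. Of the points $(\xi\pm\eta,\eta)$, one has larger and one has smaller norm than $z$. Of the points $(\xi,\eta\pm\xi)$, one has larger and one has equal norm. The case $|\eta|>|\xi|>0$ is symmetric, so the sum is $1+2\sqrt2$ almost everywhere. As $\langle U_A\varphi,U_B\varphi\rangle\le1$, we obtain

$$\|\varphi+U_A\varphi+U_B\varphi\|^2\le3+2+(1+2\sqrt2).\qquad\square$$

Let $W_k$ be the average of $U_{G_\sigma}$ over all $k!$ permutations. Of course, $\|W_k\|\le1$.

**Lemma 4.** *There are a constant $\gamma>0$ and an integer $k_0\ge2$ such that, for $k\ge k_0$,*

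$$\|W_k\|\le2^{-\gamma k}\,\|W_{\lceil k/2\rceil}\|\,\|W_{\lfloor k/2\rfloor}\|.$$

**Proof.** Put $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. A permutation $\sigma$ is specified by three objects:

- the relative order $\sigma'$ of its first $a$ entries;
- the relative order $\sigma''$ of its last $b$ entries;
- the word $w$ whose $t$th letter is $\mathsf L$ if $\sigma^{-1}(t)\le a$, and $\mathsf R$ otherwise.

If $\sigma$ is uniform, these objects are independent and uniform, $w$ ranging over the words of length $k$ with $a$ letters $\mathsf L$.

Write $x=(x',x'')$, $u=G_{\sigma'}x'$ and $v=G_{\sigma''}x''$. With $u_0=v_0=0$, set

$$y(\alpha,\beta)=u_\alpha+(-1)^\alpha v_\beta.$$

If the first $t$ letters of $w$ consist of $\alpha$ letters $\mathsf L$ and $\beta$ letters $\mathsf R$, then $(G_\sigma x)_t=y(\alpha,\beta)$. Hence $G_\sigma=T_w(G_{\sigma'}\oplus G_{\sigma''})$, where $T_w$ depends only on $w$ and has determinant $\pm1$. By independence,

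$$W_k=(W_a\otimes W_b)V,$$

where $V$ is the average of $U_{T_w}$. It remains to prove that $\|V\|\le2^{-\gamma k}$.

Cut $w$ into $\lfloor k/3\rfloor$ consecutive blocks of three letters and a remainder. Call a block *active* if it is $\mathsf{LRL}$, $\mathsf{RLL}$ or $\mathsf{LLR}$, and let $N$ be the number of active blocks. Condition on the positions of the active blocks and on all letters outside them. The active blocks are then independent and uniform on their three values. Let $w_0$ be the word in which all of them are $\mathsf{LRL}$.

Consider an active block preceded by $\alpha$ letters $\mathsf L$ and $\beta$ letters $\mathsf R$. These two numbers are fixed by the conditioning. In the vector $T_{w_0}(u,v)$, the coordinate just before the block (taken to be 0 for the first block) and the three coordinates of the block are

$$y_0=y(\alpha,\beta),\quad y_1=y(\alpha+1,\beta),\quad y_2=y(\alpha+1,\beta+1),\quad y_3=y(\alpha+2,\beta+1).$$

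The definition of $y$ gives the identity

$$y(i+1,j)-y(i,j+1)=y(i+1,j+1)-y(i,j).$$

Therefore, changing the block to $\mathsf{RLL}$ only replaces $y_1$ by $y(\alpha,\beta+1)=y_1-y_2+y_0$. Changing it to $\mathsf{LLR}$ only replaces $y_2$ by $y(\alpha+2,\beta)=y_2-y_1+y_3$. In the coordinates

$$\xi=y_1-y_3,\qquad\eta=y_2-y_0,$$

the three values of the block thus act as $I$, $A$ and $B$, and leave all other coordinates fixed. By Lemma 3 and Fubini's theorem, the average of the three corresponding operators on $L^2(\mathbb R^k)$ has norm at most $\rho$.

No block changes a coordinate used by another block. Hence $T_w=Y_1\cdots Y_NT_{w_0}$, where the $Y_i$ are the independent random maps just described. The conditional average of $U_{T_w}$ therefore has norm at most $\rho^N$, and $\|V\|\le\mathbb E\rho^N$.

Finally, $w$ is distributed as a word of independent fair letters, conditioned on an event of probability at least $1/(k+1)$. Without this condition, the blocks are active independently with probability $3/8$. So

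$$\|V\|\le(k+1)\left[1-\tfrac38(1-\rho)\right]^{\lfloor k/3\rfloor},$$

which is at most $2^{-\gamma k}$ for a suitable $\gamma>0$ and all large $k$. □

**Theorem 1.** *There is a constant $c_0>0$ such that, for all large $k$, one has $\Delta(\sigma)\ge k^{c_0k}$ for all but a fraction $k^{-c_0k}$ of the permutations $\sigma$ of $\{1,\dots,k\}$.*

**Proof.** Apply Lemma 4 recursively. At every depth $d$ with $0\le d\le\log(k/k_0)$, the parts have size at least $k_0$ and their sizes add up to $k$. Hence

$$\|W_k\|\le2^{-\gamma k\log(k/k_0)}.$$

For the function $\varphi(x)=\exp(-x^{\mathsf T}x)$, the Gaussian integral gives

$$\langle U_G\varphi,\varphi\rangle=2^{k/2}\det(I+G^{\mathsf T}G)^{-1/2}\|\varphi\|^2.$$

It follows that $\mathbb E\det(I+G_\sigma^{\mathsf T}G_\sigma)^{-1/2}\le\|W_k\|$. By the Cauchy–Binet formula, this determinant is the sum of the squares of all $\binom{2k}{k}\le4^k$ minors of $G_\sigma$. Therefore

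$$\Delta(\sigma)\ge2^{-k}\det(I+G_\sigma^{\mathsf T}G_\sigma)^{1/2}. \tag{4}$$

So $\mathbb E\,\Delta(\sigma)^{-1}\le2^k\|W_k\|\le k^{-\gamma k/2}$ for large $k$. Markov's inequality gives the statement with $c_0=\gamma/4$. □

The matrix $G_\sigma$ is a form of the Burau matrix, at the parameter $-1$, of the braid that sorts $\sigma$. Burau matrices are a classical means of bounding the growth of braids (see Band and Boyland, 2007), but no fact about them is needed here.

## 4. Hard orderings

Let $\pi$ be an ordering of the edges of the ring, and put $r=\lfloor n/4\rfloor$. An edge is *early* if it is fitted in one of the first $2r$ steps, and *late* otherwise. The *first arc* consists of $E_1,\dots,E_{\lfloor n/2\rfloor}$, and the *second arc* of the remaining edges. An index $s\in\{1,\dots,r\}$ is *good* if

(i) the edge fitted at step $2s-1$ lies in the first arc, and both edges adjacent to it are late; and

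(ii) the edge fitted at step $2s$ lies in the second arc.

For a good index, we call the edge in (i) a *probe* and the edge in (ii) its *switch*. Let $k$ be the number of good indices, and number the switches $1,\dots,k$ along the second arc. The *pattern* of $\pi$ is the permutation $\sigma$ for which $\sigma(j)=t$ if switch $j$ is the $t$th switch to be fitted, counting from the last.

**Example 1** (*continued*)**.** Let $n=12$, and let $\pi$ begin with $E_1,E_8,E_3,E_7,E_5,E_9$. The probes are $E_1,E_3,E_5$, the switches are $E_7,E_8,E_9$, and the pattern is $(2,3,1)$.

Assignment (2) makes sense for complex tables, provided that $M_i$ has no zero entry. We call complex tables $(p,f)$ *admissible* if this condition holds at each of the first $2r$ steps. Here $p$ is the family of tables $p_i$ of the early edges, and $f$ is the family of initial factors. For $t=1,\dots,k$, let

$$\Phi_t(p,f)=1/\omega(M_i),$$

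evaluated at the step that fits the $t$th probe $E_i$, counting from the last. This rational function is defined at all admissible points. Multiplying a table $p_i$ by a nonzero scalar only multiplies later factors by nonzero scalars. Hence it changes neither admissibility nor $\Phi_t$.

We first evaluate $\Phi_t$ at some special tables, which are not probability distributions. Put

$$D(x)=\frac12\begin{pmatrix}1+x&1-x\\1-x&1+x\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\psi(x)=\left(\frac{1-x}{1+x}\right)^2.$$

Direct calculation gives

$$D(x)D(y)=D(xy),\qquad ZD(x)=xD(1/x)Z,\qquad Z^2=I. \tag{5}$$

Moreover, $1/\omega(D(x))=1/\omega(D(x)Z)=\psi(x)=\psi(1/x)$.

Let $p^*$ assign $Z$ to each probe and $I$ to every other early edge. For $x\in\mathbb C^k$, let $f(x)$ assign

- $Z$ to each probe;
- $D(x_j)Z$ to switch $j$;
- $D(2)$ to one fixed late edge;
- $I$ to every other edge.

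Finally, define the monomials $h_t(x)=\prod_jx_j^{G_\sigma(t,j)}$.

**Lemma 5.** *For all $x$ in a neighbourhood of the torus $|x_1|=\dots=|x_k|=1$, the point $(p^*,f(x))$ is admissible and*

$$\Phi_t(p^*,f(x))=\psi\big(2h_t(x)^{\pm1}\big),$$

*where the sign may depend on $t$ but not on $x$.*

**Proof.** We show by induction that each of the first $2r$ steps is well defined and replaces its factor by a nonzero multiple of $I$. Assume this for the steps before the one that fits $E_i$. By (5), $M_i$ is a nonzero multiple of $D(y)Z^e$, where $e\in\{0,1\}$ is the parity of the number of unfitted probes and switches other than $E_i$. Since each switch is fitted immediately after its probe, $e=1$ exactly when $E_i$ is a probe. Thus $p_i^*=Z^e$.

The factor $D(2)$ occurs exactly once in $M_i$, so $y$ is $2^{\pm1}$ times a Laurent monomial in $x$. Near the torus, $|y|$ is close to $2$ or to $1/2$, and hence no entry of $M_i$ vanishes. Furthermore, $M_i(1,1)=(-1)^eM_i(0,0)$. So (2) produces a nonzero multiple of $I$, which completes the induction.

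Now let $E_i$ be the $t$th probe from the last. The unfitted switches are those with $\sigma(j)\le t$. They occur in the product $M_i$ in increasing order of $j$, with no probe between them. When all factors $Z$ are moved to the right by (5), their variables therefore receive alternating exponents. Hence $y=2^{\pm1}h_t(x)^{\pm1}$, and the statement follows from $\psi(y)=\psi(1/y)$. □

**Example 1** (*continued*)**.** Here $h_1=x_3$, $h_2=x_1/x_3$ and $h_3=x_1x_3/x_2$. The equations $x_2=h_2=h_3=1$ have the two solutions $x_1=x_3=\pm1$, in agreement with the minor found above.

The next theorem counts such solutions in general, and carries the count from $p^*$ over to positive consistent databases.

**Theorem 2.** *Let $\pi$ be any ordering of the edges of the ring, and let $\sigma$ be its pattern. Then $C(\pi,\boldsymbol P)\ge\log\Delta(\sigma)$ for generic $\boldsymbol P$.*

**Proof.** Write $\Delta=\Delta(\sigma)$; we may assume that $\Delta>1$. Choose a square submatrix $G'$ of $G_\sigma$, with row set $S$ and column set $J$, such that $|\det G'|=\Delta$.

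*Step 1: a system with many solutions.* Put $x_j=1$ for $j\notin J$. The points $f(x)$ then form an affine subspace of $\mathbb C^{4n}$, on which the $x_j$ with $j\in J$ are affine coordinates. Take $4n-|J|$ independent affine equations defining this subspace, and add the equations

$$\Phi_t(p,f)=\psi(2)\qquad(t\in S).$$

This is a system $\Sigma(p)$ of $4n$ equations in the $4n$ entries of $f$.

Consider the equations $h_t(x)=1$ for $t\in S$. On taking logarithms, their solutions correspond to the elements of the group $(G')^{-1}\mathbb Z^{S}/\mathbb Z^{J}$. So there are exactly $\Delta$ solutions, all on the torus. They are regular, because in logarithmic coordinates the Jacobian matrix is $G'$. Since $\psi'(2)\ne0$, Lemma 5 shows that they give $\Delta$ admissible regular solutions of $\Sigma(p^*)$.

*Step 2: tables of the form (1).* Let $\mathcal O$ be the set of complex families $p$ for which $\Sigma(p)$ has at least $\Delta$ admissible regular solutions. It contains $p^*$, it is open by the implicit function theorem, and it is invariant under rescaling of the individual tables. Let $\mathcal G$ be the set of $(\mu,\nu)\in\mathbb C^{2n}$ for which the early tables given by (1) form a family in $\mathcal O$. This set is open too.

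To see that $\mathcal G$ is nonempty, put $\nu_i=1$ for all $i$. Put $\mu_i=1/\varepsilon$ if $a_i$ is an end of a probe, and $\mu_i=0$ otherwise. The table of each probe is then $(Z+\varepsilon I)/(2\varepsilon)$. By (i), no other early edge meets a probe, so every other early table is $I/2$. After rescaling, this family tends to $p^*$ as $\varepsilon\to0$. It therefore lies in $\mathcal O$ for small $\varepsilon\neq0$.

*Step 3: generic databases.* The condition that $\Delta$ given points be distinct admissible regular solutions is expressed by polynomial equations and inequations in those points and in $(\mu,\nu)$. Thus $\mathcal G$ is a projection of a constructible set, and is itself constructible by Chevalley's theorem. A constructible subset of $\mathbb C^{2n}$ with nonempty interior contains the complement of the zero set of a nonzero polynomial. Hence a generic $\boldsymbol P$ belongs to $\mathcal G$.

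Fix such a $\boldsymbol P$ and a program of cost $C(\pi,\boldsymbol P)$. By (3), each $\Phi_t$ is a constant multiple of one of its outputs. This holds for positive $f$, and hence as an identity of rational functions. So the program computes all the left-hand sides of $\Sigma(p)$ at no extra cost. Lemma 2 gives $\Delta\le2^{C(\pi,\boldsymbol P)}$. □

**Theorem 3.** *There is a constant $c>0$ such that, for all large $n$ and generic $\boldsymbol P$ on the ring of $n$ binary variables,*

$$C(\pi,\boldsymbol P)\ge c\,n\log n$$

*for all but a fraction $2^{-cn}$ of the orderings $\pi$. For these orderings, $C(\pi,\boldsymbol P)=\Theta(n\log n)$.*

**Proof.** There are finitely many orderings, so a generic $\boldsymbol P$ satisfies Theorem 2 for all of them at once. Let $\pi$ be uniformly random. Each index is good with probability $\frac12\cdot\frac14\cdot\frac12+o(1)$, so $\mathbb Ek=(1+o(1))n/64$.

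Exchanging two edges in $\pi$ changes $k$ by at most 6. Indeed, it can affect only the indices whose steps contain these edges, and those whose first edge is adjacent to one of them. The bounded-differences inequality for random permutations (McDiarmid, 1989) gives

$$\Pr(k\le\mathbb Ek-u)\le\exp\left(-u^2/(72n)\right).$$

Hence $k\ge n/100$, except with probability $2^{-\Omega(n)}$.

Permuting the switches among their own steps does not change the set of good indices. This partitions the orderings with a given $k$ into classes of size $k!$, each containing every pattern once. Given $k$, the pattern is therefore uniform. By Theorem 1, $\log\Delta(\sigma)\ge c_0k\log k$, except with conditional probability $k^{-c_0k}$. Theorem 2 now gives the lower bound, and Lemma 1 the upper bound. □

The definitions of Section 2 extend to any scheme that is a graph on binary variables. There is one parameter $\mu$ for each vertex and one parameter $\nu$ for each edge. The step for an edge $E$ divides $p_E$ by the table obtained by summing the product of the other factors over the variables outside $E$.

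**Theorem 4.** *For every $d$ and every $\delta>0$ there is a constant $c>0$ such that the following holds for all large $n$. Let the scheme be a graph on binary variables with $n$ edges, maximum degree at most $d$ and a chordless cycle of length at least $\delta n$. Then, for generic $\boldsymbol P$, one has $C(\pi,\boldsymbol P)\ge c\,n\log n$ for all but a fraction $2^{-cn}$ of the orderings.*

**Proof.** Take the two arcs to be the halves of the chordless cycle. In (i), require all other edges of the graph that meet the probe to be late. An index is good with probability at least $\delta^24^{-d}-o(1)$, and an exchange alters $k$ by $O(d)$. So the proof of Theorem 3 applies, once Theorem 2 is extended.

We may assume that $k\ge1$, so that the cycle has a late edge to carry $D(2)$. Define $p^*$ and $f(x)$ on the cycle as before, and let all their tables off the cycle have every entry equal to 1. We add to the induction in Lemma 5 the claim that the factors off the cycle remain nonzero constant tables. As long as this holds, they affect the steps on the cycle only by nonzero scalars.

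When an early edge off the cycle is fitted, the number of unfitted probes and switches is even. The product of all factors round the cycle, starting at any vertex, is then a nonzero multiple of some $D(y)$ with $y\ne-1$. Its two diagonal entries are equal and nonzero. Since the cycle is chordless, the fitted edge has at most one end on it. The divisor in this step is therefore a nonzero constant table, which proves the claim.

In Step 2 of Theorem 2, take $\nu=0$ off the cycle, so that the early tables there are uniform. The rest of that proof is unchanged. □

If the treewidth is bounded as well, as it is for prisms, Theorem 4 is again tight. A graph of treewidth $w$ has a binary tree-decomposition of logarithmic depth and width at most $3w+2$ (Bodlaender, 1989). In such a decomposition, an iterative step only recomputes the messages along one path from the root.

**Remark 2.** The argument also bounds the cost of updating a matrix product when all updates are known in advance. Given $k$ variable $2\times2$ matrices, suppose that for each $t$ we want the ordered product of those whose index $j$ satisfies $\sigma(j)\le t$. At the matrices $D(x_j)Z$, the lower left entry of this product is a monomial times $(1-h_t(x))/2$. Setting these entries to zero for $t\in S$, as in Step 1, shows that the cost is at least $\log\Delta(\sigma)$. By Theorem 1, this is $\Omega(k\log k)$ for almost every $\sigma$.

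## 5. Closing remarks

For generic marginals on a ring of binary variables, we have established two facts about the cost of an exact iteration cycle:

(1) for almost every ordering it is $\Theta(n\log n)$, so that balanced trees of partial products are optimal, up to a constant factor, among all arithmetic programs; and

(2) an implementation whose cost is the same for all orderings, as with Markovian propagation trees, must exceed the optimum for the natural ordering by a factor $\Omega(\log n)$.

The results are asymptotic, and the constant given by the proof is very small. They do not exhibit an explicit hard ordering. However, the right-hand side of (4) can be computed in polynomial time, and the proof of Theorem 1 shows that it certifies almost every ordering as hard. The conjecture of Badsberg and Malvestuto, that an optimal ordering for fast propagation trees is hard to find, is a different question and is not settled here.

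Finally, our bound concerns one cycle, as a routine valid on an open set of starting distributions. It does not bound the cost of approximating the maximum-entropy extension by other means. Nor does it exclude savings that rely on the uniform start, or on treating many cycles together. We conjecture that, from an arbitrary start, $T$ consecutive cycles require $\Omega(Tn\log n)$ operations for generic marginals and almost every ordering.
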